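# Belief Roadmaps Under Intermittent Sensing: The Optimal Size of an Expected Transfer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief roadmap summarizes the uncertainty accumulated along a path by a label, and updates the label with one transfer function per edge. For sensors that misdetect at random, Bopardikar, Englot and Speranzon observed that averaging the usual transfer function does not give the expected covariance. They propagated a scalar bound on the maximum eigenvalue instead. We determine how much accuracy a larger label can buy.

Fix the state dimension $n$ and allow any number of sensors. Suppose that the covariance stays below a fixed envelope and that the process noise is at least a fixed fraction of the propagated envelope. We construct a linear transfer function of size $O(\log^{2n-1}(1/\varepsilon))$ that gives the expected covariance to within $\varepsilon$ on paths of any length. This size is optimal, even for the trace, among all labels that depend continuously on the detection probabilities. For the expected maximum eigenvalue with $n\ge2$, such labels need $\Omega(\varepsilon^{-1/2})$ entries.

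## I. Introduction

A robot that plans for a well-localized arrival must predict the covariance of its filter along many candidate paths. The belief roadmap of Prentice and Roy [3] makes this affordable by compressing each edge into one $2n\times2n$ matrix. When sensors misdetect, the covariance at a node is random and can take exponentially many values. The planner must then decide what to retain about its distribution.

Bopardikar, Englot and Speranzon [1] considered averaging the matrices of [3] into an expected transfer function. They noted that this fails, because the covariance is a quotient of the propagated factors. They also found no tractable recursion for the trace. Their Robust Belief Roadmap, developed further in [2], therefore retains one number, an upper bound on the expected maximum eigenvalue.

This paper makes three contributions, for fixed $n$ and under the envelope condition of Section II.

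1. An approximate expected transfer function exists. Its size is $O(\log^{2n-1}(1/\varepsilon))$, whatever the path length and the number of sensors.
2. If the number of sensors is unrestricted, the exponent $2n-1$ cannot be lowered by any continuous label, however nonlinear its update. In particular, no finite continuous label is exact.
3. In the same setting, with $n\ge2$, the expected maximum eigenvalue requires size polynomial in $1/\varepsilon$. At high accuracy, the trace is thus by far the cheaper metric.

We also obtain polylogarithmic size without an envelope, for non-expanding dynamics with a uniformly positive chance of a full-state detection.

Several other summaries of fixed size are in use. The modified Riccati recursion of Sinopoli et al. [4] propagates a matrix upper bound, and the planner of Donley and Moore [5] propagates two moments of the estimation error. Kar et al. [6] study the limiting distribution of the covariance, and Bougerol [7] established the contraction of random Riccati maps. We know of no earlier result that determines the trade-off between label size and accuracy.

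The closest quantitative work concerns transfer operators of holomorphic maps. In $d$ variables, Bandtlow and Jenkinson [8] bound the $k$-th singular value by $O(\exp(-ck^{1/d}))$, and the exponent $1/d$ is sharp in general. We borrow polynomial truncation from this literature (see also [9]). A covariance has $d=n(n+1)/2$ entries, so the general theory leads to size $\log^{n(n+1)/2}(1/\varepsilon)$. Our exponent is smaller for every $n\ge3$. For a six-dimensional pose it is 11 rather than 21.

The saving comes from a small invariant space of polynomials. Its algebra has precedents in the expansion of powers of determinants by Faraut and Korányi [10], and in supersymmetric formulas for averaged Green's functions [11]. We prove directly the facts that we need. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [12].

Section II states the problem and Section III the bounds. Section IV applies them to planning, Section V presents the hard instance, and Section VI concludes. The proofs of the theorems are in the Appendix.

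## II. Problem Formulation

As in [1], the system is linearized along a nominal path. Step $t$ has a Jacobian $F_t$, a process noise covariance $Q_t\succ0$, and sensor information matrices $M_{j,t}=H_{j,t}'R_{j,t}^{-1}H_{j,t}$. Starting from a given $P_0\succeq0$, the covariance obeys

$$
P_t=\Phi_t(P_{t-1}):=\big((F_tP_{t-1}F_t'+Q_t)^{-1}+M_t\big)^{-1},\qquad M_t=\sum_{j=1}^m\gamma_{j,t}M_{j,t}. \tag{1}
$$

We write $\|\cdot\|$ for the spectral norm and $\bar\lambda$ for the maximum eigenvalue.

**Assumption II.1 (Independence).** The $\gamma_{j,t}$ are independent Bernoulli variables with known detection probabilities $p_{j,t}$.

**Assumption II.2 (Envelope).** Each location carries a given matrix $\Sigma\succ0$. We have $P_0\preceq\Sigma_0$ and, for some $\alpha\in(0,1]$ and every step,

$$
\Phi_t(\Sigma_{t-1})\preceq\Sigma_t\ \text{ almost surely},\qquad Q_t\succeq\alpha F_t\Sigma_{t-1}F_t'.
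$$

A *label method of size $k$* is a deterministic rule that assigns to each path a label in $\mathbb R^k$, depending continuously on the detection probabilities along that path. When the path is extended, the estimate of the final uncertainty may depend on those probabilities only through the label. It may depend arbitrarily on all other data.

The bound of [1] has size 1, the recursion of [4] has size $n(n+1)/2$, and the averaged factors of [3] have size $2n^2$.

A *linear transfer function* is a label method in which each step multiplies the label by a $k\times k$ matrix, and the estimate is linear in the final label. The matrix depends only on the step and on the envelopes at its ends. An entire edge is then represented by one matrix.

**Problem II.1.** Fix $n$ and $\alpha\le1/4$, and consider all instances that satisfy both assumptions with $\Sigma_t\preceq2I$. For a metric $\mathcal M$, find the least size $k_{\mathcal M}(\varepsilon)$ of a label method that estimates $\mathbb E[\mathcal M(P_T)]$ to within $\varepsilon$ on all of them.

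**Remark II.1.** The number 2 is a choice of units. Suppose that the $F_t$ are bounded and the $Q_t$ are bounded above and below. Then Assumption II.2 holds with constant $\Sigma$ and $\alpha$ if a fixed full-state sensor, however coarse, is reliable, or if $\sup_t\|F_t\|<1$. It also holds on any single finite path, with $\alpha$ depending on the path.

## III. Analytical Bounds on Performance

### A. An expected transfer function

Set $Z_t=\Sigma_t^{-1/2}P_t\Sigma_t^{-1/2}-I$, and write (1) as $Z_t=\Psi_t(Z_{t-1})$. Define the following spaces of polynomials in a symmetric matrix $Z$:

$$
W_0=\mathbb R,\qquad W_j=\operatorname{span}\{\operatorname{tr}((AZ)^j):A\text{ real symmetric}\},\qquad V_N=\bigoplus_{j=0}^NW_j.
$$

Let the column $b(Z)$ be a basis of $V_N$ that includes the constant 1 and the distinct entries of $Z$. Let $\Pi$ denote Taylor truncation at $Z=0$ to degree $N$. Define matrices $L_t$ and labels $\xi_t$ by

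$$
\Pi\,\mathbb E[b\circ\Psi_t]=L_tb,\qquad \xi_0=b(Z_0),\qquad \xi_t=L_t\xi_{t-1}. \tag{2}
$$

The coordinates of $\xi_T$ that correspond to the entries of $Z$ form a symmetric matrix $\hat Z_T$. Put $\hat P_T=\Sigma_T^{1/2}(I+\hat Z_T)\Sigma_T^{1/2}$. This is linear in $\xi_T$, since the constant coordinate remains 1.

**Theorem III.1 (Upper bound).** *Under Assumptions II.1 and II.2, let $\varepsilon\in(0,1)$ and*

$$
N=\left\lceil\frac{\log(16/(\varepsilon\alpha^2))}{\log(1+\alpha)}\right\rceil .
$$

*The matrices in (2) exist and have size at most $4^nN^{2n-1}$. For every $T$ and every number of sensors,*

$$
-\varepsilon\Sigma_T\preceq\hat P_T-\mathbb E[P_T]\preceq\varepsilon\Sigma_T .
$$

See Appendix A for the proof. In particular, $\hat P_T+\varepsilon\Sigma_T$ is a guaranteed upper bound on $\mathbb E[P_T]$, with slack at most $2\varepsilon\Sigma_T$.

### B. A matching lower bound

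**Theorem III.2 (Lower bound).** *There is a constant $C$, depending only on $n$, such that for every $k\ge1$ the following hold on the instances of Problem II.1.*

*(a) Every label method of size $k$ has error at least $\exp(-Ck^{1/(2n-1)})$ for $\mathbb E[\operatorname{tr}P_T]$ on some instance.*

*(b) If the label is instead a string of $k$ bits, with no continuity requirement, the error is at least $\exp(-Ck^{1/(2n)})$ on some instance.*

*These instances have $T=2$, $F_t=I$, and $O(k^2)$ intermittent sensors, each with two outputs.*

The proof is in Appendix B. The two theorems solve Problem II.1 for the trace:

$$
k_{\operatorname{tr}}(\varepsilon)=\Theta\big(\log^{2n-1}(1/\varepsilon)\big)\qquad(\varepsilon\to0).
$$

### C. The maximum eigenvalue

**Theorem III.3.** *Let $n\ge2$. Every label method of size $k$ has error at least $1/(560(k+2)^2)$ for $\mathbb E[\bar\lambda(P_T)]$ on some instance of Problem II.1 with $T=2$ and $k+1$ scalar intermittent sensors.*

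*Conversely, under Assumptions II.1 and II.2, for $\varepsilon\in(0,1)$ a linear transfer function of size $O((\alpha^2\varepsilon)^{-n(n+1)/2})$ has error at most $\varepsilon\|\Sigma_T\|$ for every $T$.*

Appendix C contains the proof. Thus $k_{\bar\lambda}(\varepsilon)=\varepsilon^{-\Theta(1)}$. The obstruction is the corner of $\bar\lambda$ where two eigenvalues cross, since a later step can move this corner onto a chosen atom of the distribution.

### D. Drifting dynamics without a reliable sensor

If all sensors can fail and the state drifts, there is no bounded envelope. A polylogarithmic size still suffices when full-state detections keep occurring.

**Theorem III.4.** *Fix $q,p_*>0$. Suppose that Assumption II.1 holds, that $P_0\preceq I$, and that every step satisfies*

$$
\|F_t\|\le1,\qquad qI\preceq Q_t\preceq I,\qquad \Pr(M_t\succeq I)\ge p_* .
$$

*For $\varepsilon\le1/2$, a linear transfer function of size $O(\log^{4n-1}(1/\varepsilon))$ achieves $\|\hat P_T-\mathbb E[P_T]\|\le\varepsilon$ for every $T$. The implied constant depends only on $n$, $q$ and $p_*$.*

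The proof is in Appendix D. The recursion of [1] also relies on full-state detections, since it credits a detection pattern only through the minimum eigenvalue of $M_t$.

## IV. Application to Path Planning Missions

Theorem III.1 gives the following procedure for a set of candidate paths to a common goal.

> **Algorithm 1.**
> 1. For each edge $e$, store the product $L_e$ of the matrices (2) of its steps.
> 2. For each candidate path, apply its matrices $L_e$ in order to $\xi_0$, and read off $\hat P$.
> 3. Return the candidate with the least $\operatorname{tr}\hat P$.

The expected trace of the returned path is within $2\varepsilon\operatorname{tr}\Sigma_{\rm goal}$ of that of the best candidate. After preprocessing, an edge costs one matrix–vector product, regardless of its length and its sensors.

Forming $L_t$ still averages over the $2^m$ patterns of one step, as in [1]. We also make no claim about searching exponentially many candidates efficiently.

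The lower bounds limit the quality of decisions as well.

**Corollary IV.1.** *Suppose that a deterministic planner sees the detection probabilities of an edge leaving the start only through a continuous label of size $k$ for that edge. Then, on some roadmap with two candidate paths from the class of Problem II.1, its choice is worse than the other candidate by at least $\exp(-Ck^{1/(2n-1)})$ for the trace. For the maximum eigenvalue with $n\ge2$, the same holds with $1/(560(k+2)^2)$.*

The proof is in Appendix E.

## V. A Worst-Case Scenario

In place of simulations, we give the family of instances behind all the lower bounds. Let $P_0=I$ and $F_1=F_2=I$.

- Step 1 has $Q_1=I$, a reliable sensor with information $I/2$, and intermittent sensors with information $Y_1,\dots,Y_m$.
- Step 2 has $Q_2=X-I$ and one reliable sensor with information $X^{-1}$, where $\tfrac32I\preceq X\preceq2I$.

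Assumption II.2 holds with $\Sigma_t=2I$ and $\alpha=1/4$. The label after step 1 must serve for every choice of $X$.

Put $Y=\sum_i\gamma_iY_i$, so that $P_1=(I+Y)^{-1}$. Let $E=I-P_1=Y(I+Y)^{-1}$ and $B=(2X)^{-1}$. The matrix inversion lemma gives

$$
P_2=X-X(2X-E)^{-1}X=\tfrac12X-\tfrac14E(I-BE)^{-1}.
$$

With $A=I-B$, this becomes

$$
P_2=\tfrac12X-\tfrac14Y(I+AY)^{-1}. \tag{3}
$$

As $X$ varies, $A$ ranges over $\mathcal A=\{A:\tfrac23I\preceq A\preceq\tfrac34I\}$.

## VI. Conclusion and Future Directions

Under the envelope condition, the expected transfer function considered in [1] exists to any accuracy. For fixed $n$ and unrestricted sensor suites, its optimal size is $\Theta(\log^{2n-1}(1/\varepsilon))$. For $n\ge2$, the maximum eigenvalue admits no comparably small label.

The exact exponents in Theorems III.3 and III.4 remain open. Our lower bounds let the number of sensors grow with $k$, so a fixed sensor suite may admit smaller nonlinear labels.

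## References

[1] S. D. Bopardikar, B. J. Englot and A. Speranzon, "Robust belief roadmap: Planning under intermittent sensing," arXiv:1304.7256, 2013.

[2] S. D. Bopardikar, B. Englot, A. Speranzon and J. van den Berg, "Robust belief space planning under intermittent sensing via a maximum eigenvalue-based bound," *Int. J. Robotics Research*, 2016.

[3] S. Prentice and N. Roy, "The belief roadmap: Efficient planning in belief space by factoring the covariance," *Int. J. Robotics Research*, 2009.

[4] B. Sinopoli et al., "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, 2004.

[5] P. M. Donley and J. L. Moore, "Belief-space planning with planner-conditioned estimator error under intermittent observations," arXiv:2610.09207, 2026.

[6] S. Kar, B. Sinopoli and J. M. F. Moura, "Kalman filtering with intermittent observations: Weak convergence to a stationary distribution," arXiv:0903.2890, 2009.

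[7] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 1993.

[8] O. F. Bandtlow and O. Jenkinson, "Explicit eigenvalue estimates for transfer operators acting on spaces of holomorphic functions," arXiv:0802.1638, 2008.

[9] O. F. Bandtlow and J. Slipantschuk, "Lagrange approximation of transfer operators associated with holomorphic data," arXiv:2004.03534, 2020.

[10] J. Faraut and A. Korányi, "Function spaces and reproducing kernels on bounded symmetric domains," *J. Functional Analysis*, 1990.

[11] A. Klein and C. Sadel, "Absolutely continuous spectrum for random Schrödinger operators on the Bethe strip," arXiv:1101.4328, 2011.

[12] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

## Appendix

Let $\mathcal W$ be the space of real power series in $Z$ whose part of degree $j$ lies in $W_j$ for every $j$. For real symmetric $A$,

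$$
\log\det(I-AZ)=-\sum_{j\ge1}\operatorname{tr}((AZ)^j)/j\ \in\mathcal W. \tag{4}
$$

Each $W_j$ is finite-dimensional. Hence, if a member of $\mathcal W$ depends smoothly on a parameter, its derivatives in that parameter also lie in $\mathcal W$.

### A. Proof of Theorem III.1

After a change of coordinates at each location, we may assume $\Sigma_t=I$. A realized step then has the form

$$
\Psi(Z)=(S^{-1}+M)^{-1}-I,\qquad S=X+FZF',\qquad X=FF'+Q.
$$

Assumption II.2 says that $X\succeq(1+\alpha)FF'$ and $X^{-1}+M\succeq I$. We need three lemmas.

**Lemma A.1 (Dimension).** $\dim V_N\le4^nN^{2n-1}$.

*Proof.* Let $e_i$ and $h_l$ be the elementary and complete symmetric functions of the eigenvalues of $AZ$. Logarithmic differentiation of $\det(I-sAZ)$ in $s$ gives

$$
\operatorname{tr}((AZ)^j)=\sum_{i=1}^{\min(j,n)}(-1)^{i-1}\,i\,e_i\,h_{j-i}.
$$

In terms of exterior and symmetric powers, $e_i=\operatorname{tr}(\Lambda^iA\,\Lambda^iZ)$ and $h_l=\operatorname{tr}(\mathrm{Sym}^lA\,\mathrm{Sym}^lZ)$. So $W_j$ lies in the span of the products of an entry of $\Lambda^iZ$ with an entry of $\mathrm{Sym}^{j-i}Z$.

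For $i\ge1$, the latter matrix has order $\binom{j-i+n-1}{n-1}\le j^{n-1}$. Also $\sum_{i\ge1}\binom ni^2\le4^n-1$. Therefore $\dim W_j\le(4^n-1)j^{2n-2}$ for $j\ge1$. Summing over $j$ proves the claim. ∎

**Lemma A.2 (Invariance).** *If $f\in V_N$, then $f\circ\Psi\in\mathcal W$. In particular, $\Pi(f\circ\Psi)\in V_N$.*

*Proof.* Let $A$ be real symmetric and small, and put $\hat A=(I+A)^{-1}A$. Then

$$
\det(I-A\Psi(Z))=\det(I+A)\,\frac{\det(I+(M-\hat A)S)}{\det(I+MS)}.
$$

For $B=M$ or $B=M-\hat A$, we have $\det(I+BX)>0$ and

$$
\det(I+BS)=\det(I+BX)\,\det\big(I+F'(I+BX)^{-1}BFZ\big).
$$

The matrix $F'(I+BX)^{-1}BF$ is symmetric, so (4) gives $\log\det(I-A\Psi(Z))\in\mathcal W$. Now replace $A$ by $sA$, with $A$ arbitrary and $s$ small. Differentiating $j$ times at $s=0$ shows that $\operatorname{tr}((A\Psi(Z))^j)\in\mathcal W$. ∎

Among complex symmetric matrices, let $\mathcal B=\{\|Z\|<1+\alpha\}$ and $\mathcal D=\{\|Z\|\le1\}$. For a bounded holomorphic function $g$ on $\mathcal B$, let $\operatorname{osc}g$ be the diameter of $g(\mathcal B)$. Put

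$$
r=\frac1{1+\alpha},\qquad \delta=\sum_{j>N}r^j=\frac{r^N}{\alpha}.
$$

**Lemma A.3 (Contraction).** *The map $\Psi$ is holomorphic on $\mathcal B$ with values in $\mathcal D$. For $Z,\tilde Z\in\mathcal D$,*

$$
|g(Z)-g(\tilde Z)|\le r\operatorname{osc}g,\qquad |g(Z)-\Pi g(Z)|\le\delta\operatorname{osc}g. \tag{5}
$$

*Proof.* Write $\operatorname{Re}$ for the Hermitian part. For invertible $P$, expanding $(P-I)^*(P-I)\preceq I$ shows that $\|P-I\|\le1$ if and only if $\operatorname{Re}P^{-1}\succeq I/2$.

For $Z\in\mathcal B$ we have $\|X^{-1/2}FZF'X^{-1/2}\|<1$. Thus $S$ is invertible and $\operatorname{Re}S^{-1}\succeq X^{-1}/2$. It follows that

$$
\operatorname{Re}(S^{-1}+M)\succeq\tfrac12(X^{-1}+M)\succeq\tfrac12I .
$$

So $S^{-1}+M$ is invertible and $\|\Psi(Z)\|\le1$.

For (5), work on the disc $|\zeta|<1+\alpha$. The Schwarz lemma, applied to $g(\zeta Z)-g(\zeta\tilde Z)$, gives the first inequality. Cauchy's estimate, applied to $g(\zeta Z)-g(0)$, bounds the part of degree $j\ge1$ of $g$ at $Z$ by $r^j\operatorname{osc}g$. Summing over $j>N$ gives the second. ∎

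*Proof of Theorem III.1.* Lemmas A.1 and A.2 give the size and the existence of $L_t$. Fix a real unit vector $u$ and define

$$
g_T(Z)=u'Zu,\qquad g_{t-1}=\mathbb E[(\Pi g_t)\circ\Psi_t].
$$

By (2), $u'\hat Z_Tu=\Pi g_0(Z_0)$. By independence, $\mathbb E[g_{t-1}(Z_{t-1})]=\mathbb E[\Pi g_t(Z_t)]$. Therefore

$$
u'(\hat Z_T-\mathbb E[Z_T])u=\sum_{t=0}^T\mathbb E\big[(\Pi g_t-g_t)(Z_t)\big]. \tag{6}
$$

Every $Z_t$ lies in $\mathcal D$, so term $t$ has modulus at most $\delta\operatorname{osc}g_t$. We have $\operatorname{osc}g_T\le4$, and Lemma A.3 gives $\operatorname{osc}g_{t-1}\le(r+2\delta)\operatorname{osc}g_t$.

The choice of $N$ ensures $\delta\le\varepsilon\alpha/16$. Since $1-r\ge\alpha/2$, we get $1-r-2\delta\ge\alpha/4$. Hence (6) has modulus at most $16\delta/\alpha\le\varepsilon$. ∎

### B. Proof of Theorem III.2

Let $f_A(Y)=\operatorname{tr}(Y(I+AY)^{-1})$, as in (3). We first show that the Taylor coefficients of $f_A$ form a matrix of large rank. We then use integrality to turn this rank into a quantitative bound. Constants $C$ depend only on $n$ and may change from line to line.

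**Lemma B.1.** *For $n=2$, the space $W_j$ contains every homogeneous polynomial of degree $j$.*

*Proof.* Write $A=\begin{pmatrix}a&b\\b&c\end{pmatrix}$ and

$$
\Delta=\det(I-AZ)=1-\operatorname{tr}(AZ)+\det A\det Z.
$$

Let $\Box=\partial_a\partial_c-\frac14\partial_b^2$ be Cayley's operator. Direct differentiation gives $\Box\Delta=\frac32\det Z$ and $\Delta_a\Delta_c-\frac14\Delta_b^2=\Delta\det Z$. Hence

$$
\Box\log\Delta=\frac{\det Z}{2\Delta},\qquad \Box\Delta^{-i}=i\big(i-\tfrac12\big)\frac{\det Z}{\Delta^{i+1}} .
$$

By (4), $(\det Z)^i\Delta^{-i}\in\mathcal W$ for every $i\ge1$. Take $A=uu'$, so that $\Delta=1-u'Zu$. Expanding gives

$$
(\det Z)^i(u'Zu)^l\in W_{2i+l}\qquad(l\ge0).
$$

For $i=0$, this holds by the definition of $W_l$.

These products span all homogeneous polynomials. Indeed, if $g$ has degree $j$, then $g(vv')$ is a binary form of degree $2j$ in $v$, and so is a combination of powers $(u'v)^{2j}$. Subtract from $g$ the same combination of the $(u'Zu)^j$. The remainder vanishes at every $vv'$, so it is divisible by $\det Z$. Induction on $j$ completes the proof. ∎

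For $H\in\mathbb R^{2\times n}$, put $\varphi_j(A,H)=\operatorname{tr}(H'H(AH'H)^{j-1})$.

**Lemma B.2.** *As $H$ varies, the polynomials $\varphi_j(\cdot,H)$ span a space of dimension at least $\binom{j+2n-3}{2n-2}$.*

*Proof.* This is clear for $n=1$, so let $n\ge2$. Let $\mathcal U$ be the span of the polynomials $A\mapsto\operatorname{tr}((AH'H)^j)$.

Take $H=B^{1/2}U'$, with $U\in\mathbb R^{n\times2}$ and $B\succeq0$. Then $\operatorname{tr}((B\,U'AU)^j)\in\mathcal U$. The dependence on $B$ is polynomial, so this holds for all symmetric $B$. By Lemma B.1, $\mathcal U$ contains $(\operatorname{tr}(B\,U'AU))^j$. Equivalently, it contains $(\operatorname{tr}SA)^j$ for every symmetric $S$ of rank at most two.

Differentiate with respect to $A$ in the direction $I$. This sends $\operatorname{tr}((AH'H)^j)$ to $j\varphi_j$. So the span of the $\varphi_j(\cdot,H)$ contains $(\operatorname{tr}SA)^{j-1}$ whenever $S$ has rank at most two and $\operatorname{tr}S\neq0$.

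Now restrict $A$ to have a zero lower-right block of order $n-2$, which leaves $2n-1$ variables. Take

$$
S=\begin{pmatrix}B&G\\G'&G'B^{-1}G\end{pmatrix},
$$

with $B$ symmetric and invertible of order two and $\operatorname{tr}S\ne0$. Then $\operatorname{tr}SA$ ranges over a dense set of linear forms in these variables. Their $(j-1)$-th powers span all forms of degree $j-1$, a space of the stated dimension. ∎

We use one interpolation fact. On $[0,1]$, the Lagrange polynomial $\prod_{l\ne i}(dx-l)/(i-l)$, where $0\le i,l\le d$, has absolute coefficient sum at most

$$
\frac{(2d)^d}{i!(d-i)!}\le(4e)^d .
$$

By products and affine substitution, the Lagrange polynomials of the uniform grid on any fixed cube have coefficient sums at most $C^d$. Consequently, a polynomial of degree at most $d$ has coefficient sum at most $C^d$ times its maximum modulus on that cube.

**Lemma B.3.** *For each $N\ge1$ there are $m=(2N+1)^{2n}$ matrices $Y_i\succeq0$ of rank at most two, a number $\sigma\in[e^{-CN},2^{-N}]$, and a subspace $\mathcal S\subseteq\mathbb R^m$, such that*

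$$
\dim\mathcal S\ge\frac{N^{2n-1}}{2(2n-1)!},\qquad \max_{A\in\mathcal A}\Big|\sum_iw_if_A(Y_i)\Big|\ge\sigma\|w\|_1\quad\text{for all }w\in\mathcal S.
$$

*Proof.* **Singular values.** Let $K$ be the coefficient matrix of $\sum_{j\le N}\varphi_j$. Its rows are indexed by monomials in the distinct entries of $A$, and its columns by monomials in $H$. It is block diagonal in $j$, so by Lemma B.2 its rank $\rho$ satisfies

$$
\rho\ge\binom{N+2n-2}{2n-1}\ge\frac{N^{2n-1}}{(2n-1)!}.
$$

Block $j$ has nonnegative integer entries with sum $2^jn^{2j-1}$. Thus $\|K\|\le\kappa:=(2n^2)^N$.

Let $s_1\ge\dots\ge s_\rho$ be the nonzero singular values of $K$. The square of their product is the sum of the squared $\rho\times\rho$ minors, which is a positive integer. With $l=\lceil\rho/2\rceil$, we get $1\le\kappa^{l-1}s_l^{\rho-l+1}$, and so $s_l\ge1/\kappa$. Hence $\|Ky\|_2\ge\|y\|_2/\kappa$ on a subspace of dimension $l$.

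**Sensors.** Let $H_1,\dots,H_m$ be the $2\times n$ matrices with entries in $\{0,\frac1{2N},\dots,1\}$. Regard a vector $y$ of the subspace above as a linear functional on polynomials in $H$. It takes its own coordinates as values on the monomials indexing $K$, and vanishes on all other monomials.

Let $w_i$ be its value on the Lagrange polynomial of $H_i$. Then $\sum_iw_ig(H_i)=y(g)$ for every polynomial $g$ of degree at most $2N$, and $\|w\|_1\le C^N\|y\|_2$. The map $y\mapsto w$ is linear and injective. Let $\mathcal S$ be its image.

**Truncation.** Set $Y_i=\eta H_i'H_i$, with a small $\eta\in(0,1)$ to be chosen. Then

$$
\sum_iw_if_A(Y_i)=\sum_{j\ge1}(-1)^{j-1}\eta^j\sum_iw_i\varphi_j(A,H_i).
$$

Let $G(A)$ be the part with $j\le2N$. For $j\le N$, its coefficients of degree $j-1$ are $\pm\eta^j$ times the corresponding coordinates of $Ky$. So its absolute coefficient sum is at least $\eta^N\|y\|_2/\kappa$. Since $\mathcal A$ contains a cube,

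$$
\max_{\mathcal A}|G|\ge(\eta/C_1)^N\|w\|_1 ,
$$

where $C_1\ge2$ depends only on $n$, and not on $\eta$.

Choose $\eta=1/(8n^3C_1)$. On $\mathcal A$ we have $|\varphi_j(A,H_i)|\le n(2n)^j$. So the series converges, and the terms with $j>2N$ contribute at most

$$
n(2n\eta)^{2N}\|w\|_1=n(2n)^{-N}(\eta/C_1)^N\|w\|_1\le\tfrac12(\eta/C_1)^N\|w\|_1 .
$$

The lemma follows with $\sigma=\frac12(\eta/C_1)^N$. ∎

*Proof of Theorem III.2.* Use the sensors of Lemma B.3 in the scenario of Section V. For $w\in\mathcal S$ with $\|w\|_1\le1$, set

$$
p_i(w)=\theta(1+w_i),\qquad \theta=\frac{\sigma^2}{32nm^2}.
$$

Since $Y(I+AY)^{-1}=A^{-1}-(A+AYA)^{-1}$, we have $0\le f_A(Y)\le2n$ for all $Y\succeq0$ and $A\in\mathcal A$. Also $f_A(0)=0$.

Put $s=\sum_ip_i\le2m\theta$. Patterns with exactly one detection contribute $\sum_ip_if_A(Y_i)$ to $\mathbb E[f_A(Y)]$, less an amount in $[0,2ns^2]$. Patterns with several detections contribute an amount in $[0,ns^2]$. Therefore

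$$
\Big|\mathbb E[f_A(Y)]-\sum_ip_if_A(Y_i)\Big|\le8nm^2\theta^2 .
$$

Suppose that $\|w-\tilde w\|_1\ge\sigma$. By Lemma B.3 and (3), there is a second step for which the two expected traces differ by at least

$$
\tfrac14\big(\theta\sigma^2-16nm^2\theta^2\big)=\theta\sigma^2/8\ge2e^{-CN}.
$$

If $w$ and $\tilde w$ have the same label after step 1, they receive the same estimate. The error is then at least $e^{-CN}$ for one of them. It remains to find such a pair.

For (a), choose $N=O(k^{1/(2n-1)})$ with $\dim\mathcal S>k$. The label is a continuous map from the unit $\ell_1$-sphere of $\mathcal S$ to $\mathbb R^k$. By the Borsuk–Ulam theorem, it agrees at some pair $w,-w$.

For (b), choose $N=O(k^{1/(2n)})$ with $N\dim\mathcal S>k$. By volume, the unit ball of $\mathcal S$ contains a $\sigma$-separated set of at least $\sigma^{-\dim\mathcal S}>2^k$ points. Two of them share a label.

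In both cases $m=O(k^2)$. ∎

### C. Proof of Theorem III.3

*Lower bound.* In Section V, take $X=\operatorname{diag}(2,2c,\dots,2c)$ with $c\in[\frac45,\frac67]$. For $Y=ze_1e_1'$, equation (3) gives

$$
\bar\lambda(P_2)=\max(\psi(z),c),\qquad \psi(z)=1-\frac z{4+3z}.
$$

The function $\psi$ is decreasing, with $\psi(1)=\frac67$ and $\psi(2)=\frac45$.

Let $m=k+1$, $h=2/(35(m+1))$, and $c_i=\frac45+ih$ for $0\le i\le m+1$. For $1\le i\le m$, choose $z_i\in(1,2)$ with $\psi(z_i)=c_i$, and set $Y_i=z_ie_1e_1'$. With no detection, or with several, $\psi(z)$ lies outside $[c_0,c_{m+1}]$. Hence $J(c)=\mathbb E[\max(\psi(z),c)]$ satisfies

$$
J(c_{i-1})-2J(c_i)+J(c_{i+1})=h\Pr(\text{only sensor }i\text{ detects}). \tag{7}
$$

For $w\in\mathbb R^m$ with $\|w\|_1=1$, set $p_i(w)=\max(w_i,0)/2$. By the Borsuk–Ulam theorem, some $w$ and $-w$ share a label. After exchanging them if necessary, $w_i\ge1/m$ for some $i$.

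The probability in (7) is at least $1/(4m)$ under $p(w)$, and is zero under $p(-w)$. So the two functions $J$ differ by at least $h/(16m)$ at one of $c_{i-1},c_i,c_{i+1}$. For that choice of $c$, one of the two errors is at least $h/(32m)=1/(560m(m+1))$.

*Upper bound.* We use a standard grid discretization. Take an $h$-net of the real matrices in $\mathcal D$, with $O(h^{-n(n+1)/2})$ points. Round to the net initially and after each step. This defines a finite Markov chain, whose distribution is the label and whose transition matrices are the transfer matrices.

By Lemma A.3, the function $u'(\Psi_T\circ\dots\circ\Psi_{t+1})(Z)u$ has oscillation at most $4r^{T-t}$. By Cauchy's estimate, its Lipschitz constant on $\mathcal D$ is at most $4r^{T-t}/\alpha$. Summing over the roundings, the error in $Z_T$ is at most $8h/\alpha^2$ in every realization. Take $h=\varepsilon\alpha^2/8$, and use the fact that $\bar\lambda$ is 1-Lipschitz. ∎

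### D. Proof of Theorem III.4

Call step $t$ *good* if $M_t\succeq I$. For an integer $\ell$, define an auxiliary filter $\tilde P_t$ with $\tilde P_0=P_0$, and a counter with $a_0=1$, as follows.

- At a good step, apply (1) and set $a_t=1$.
- At any other step with $a_{t-1}<\ell$, apply (1) and set $a_t=a_{t-1}+1$.
- At any other step with $a_{t-1}=\ell$, apply (1) with $M_t+I$ in place of $M_t$, and set $a_t=1$. Call this a *reset*.

Every realized step satisfies the inequalities of Assumption II.2 with $\Sigma_t=a_tI$ and $\alpha=q/\ell$. Put $Z_t=\tilde P_t/a_t-I$.

**The auxiliary filter.** Apply the construction (2) to functions $g(a,Z)$, with one copy of $V_N$ for each $a\le\ell$. Truncate each $g(a,\cdot)$ separately, and set $\operatorname{osc}g=\max_a\operatorname{osc}g(a,\cdot)$.

The next counter value does not depend on $Z$. So identity (6) and the inequality $\operatorname{osc}g_{t-1}\le(r+2\delta)\operatorname{osc}g_t$ hold unchanged. The terminal function $a(1+u'Zu)$ has oscillation at most $4\ell$.

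Use accuracy $\varepsilon/(3\ell)$ in the choice of $N$. We then obtain $\mathbb E[\tilde P_T]$ to within $\varepsilon/3$, with size

$$
O\big(\ell\,(\ell\log(\ell/\varepsilon))^{2n-1}\big). \tag{8}
$$

**Comparison with the true filter.** Choose $\nu=O(\ell\log(\ell/\varepsilon))$ with $4\ell r^\nu\le\varepsilon/3$. Let $\mathcal E$ be the event that the last $\min(T,\nu+\ell)$ steps contain $\ell$ consecutive steps that are not good. Then $\Pr(\mathcal E)\le(\nu+\ell)(1-p_*)^\ell$.

Suppose that $\mathcal E$ fails. If $T\le\nu+\ell$, there is no reset and $P_T=\tilde P_T$. Otherwise there is a good step $s\le T-\nu$ with no reset after it. Both covariances are at most $I$ at time $s$, and they follow the same maps afterwards. Lemma A.3 then gives $\|P_T-\tilde P_T\|\le4\ell r^\nu\le\varepsilon/3$.

In every case, monotonicity of (1) gives $0\preceq\tilde P_T\preceq P_T\preceq(1+\tau)I$. Here $\tau$ is the number of steps since the last good step, or since the start if there is none. As $\Pr(\tau\ge j)\le(1-p_*)^j$, we have $\mathbb E[(1+\tau)^2]\le2/p_*^2$. By the Cauchy–Schwarz inequality, $\mathcal E$ contributes at most

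$$
p_*^{-1}\sqrt{2(\nu+\ell)(1-p_*)^\ell}
$$

to $\mathbb E\|P_T-\tilde P_T\|$. This is at most $\varepsilon/3$ for a suitable $\ell=O(\log(1/\varepsilon))$. Substituting in (8) proves the theorem. ∎

### E. Proof of Corollary IV.1

Appendices B and C each give a two-step path and two probability vectors with the same label after step 1. The two expected costs differ by at least twice the claimed loss. By (3), both lie in $(0,\mathcal M(X/2)]$.

Add a second route, which copies the path, omits the intermittent sensors, and has extra reliable information $sI$ at step 2. As $s$ increases from 0, its cost decreases continuously from $\mathcal M(X/2)$ towards 0. Choose $s$ so that this cost is midway between the two expected costs.

The planner receives the same input in both cases, so it chooses the same route. In one of the cases, that route is worse by half the difference. ∎
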